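\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.175cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Multi-BMBY Without the Coin: The Limits of Derandomizing Proportionality-Preserving Ownership Restructuring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multi-BMBY mechanism buys out the low-valuation owners of a private company and preserves the proportions among those who stay. It tosses one coin and is strategyproof in expectation. We show that no redesign can do without this feature. Consider any proportionality-preserving mechanism that is ex-post individually rational, runs no expected deficit, and is truthful for every risk attitude, as deterministic strategyproof mechanisms are. Such a mechanism cannot guarantee the exit of even one owner with any fixed positive probability. With unbounded valuations, its worst-case welfare ratio is no better than that of doing nothing. We then quantify the obstacle for $n$ equal owners with valuations at most $H$. The task is to buy out everyone whose valuation is more than a factor $C$ below the median, whenever the median is at least $1$. If $n$ is at most a small multiple of $\ln\ln H$, deterministic mechanisms and lotteries over them need $C\ge\exp(\sqrt{\ln H})$. If $n$ exceeds a large multiple of $\ln\ln H$, a deterministic mechanism, which may run a surplus, achieves $C$ polynomial in $n$ and $\ln H$.
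\end{abstract}

\noindent\textbf{Keywords:} mechanism design, ownership restructuring, share buybacks, universal truthfulness, derandomization

\noindent\textbf{JEL Classification:} C72, D82

\section{Introduction}

A private company that wants a shorter list of shareholders can repurchase and cancel the stakes of some of them. The remaining stakes then grow by a common factor, so the balance of power among the continuing owners is unchanged. The difficulty is the price. There is no market quotation, and the only people who know what the company is worth are the parties to the transaction.

The usual remedy is to take the price from someone who does not trade. A proportional buyout has no such person: once one owner leaves, every owner is either a seller or a buyer. The Multi-BMBY Mechanism (MBM) of \citet{DKM} gets around this with a coin. The $\bar m$'th highest bid is the price, higher bidders buy, and lower bidders sell. The price setter buys or sells at random, with odds that make her expected trade zero. The result is strategyproof, budget balanced and individually rational, and it always leaves at most $\bar m$ owners.

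The coin decides the role of only one agent, but the incentives depend on how it is evaluated. Take three equal owners with valuations $9$, $1$ and $0$, and let $\bar m=2$. By bidding truthfully, the third owner receives $1/3$. By bidding $6$, she receives $2$ with probability $1/3$ and pays $1$ otherwise. She prefers this gamble if she is sufficiently risk seeking, or if she can walk away from a losing draw. A board might also simply object to settling its ownership by lot. We ask how much of the MBM's guarantee survives if the coin is removed, or if truthfulness must not depend on attitudes toward it.

\subsection{Our contribution}

Call a proportionality-preserving mechanism \emph{robust} if it is truthful for every risk attitude, ex-post individually rational, and free of expected deficits. It may choose any set of remaining owners, treat agents asymmetrically, charge personal prices and discard money.

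Our first result is that robust mechanisms do almost nothing at most scales of valuation. Let $P(y)$ be the probability that anyone is bought out when valuations are independent and uniform on $[0,y]$. The MBM has $P\equiv1$. For every robust mechanism and all positive initial shares,
\[
\int P(y)\,\frac{dy}{y}<\infty ,
\]
with a bound that depends only on the shares (Theorem~\ref{thm:impossible}). With unbounded valuations, the best robust welfare ratio is therefore exactly that of the status quo. For equal shares it is $1/n$, whereas the MBM with $\bar m=2$ guarantees $1-1/n$ (Corollary~\ref{cor:welfare}).

Our second result counts the scales that can be served when shares are equal and valuations are at most $H$. Every deterministic robust mechanism has $2^{O(n)}$ \emph{anchor prices}, fixed in advance. At positive bids, it buys someone out only if an anchor lies within a factor $n^{O(n)}$ of the range of the bids (Theorem~\ref{thm:anchors}).

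Our third result shows that exponentially many scales are attainable. We give every committee of $r$ owners its own price, and use the highest price that some committee accepts unanimously. For equal shares this yields a deterministic robust mechanism that retains the highest bidders (Theorem~\ref{thm:committee}). Unlike the MBM, it may run a surplus and charge buyers different prices.

The two bounds match up to the base of the exponent and lower-order terms. Suppose that everyone more than a factor $C$ below the $\bar m$'th highest valuation must leave, whenever that valuation is at least $1$. The MBM achieves $C=1$. For deterministic robust mechanisms with equal shares, the optimal $\ln C$ lies between $7^{-\bar m}\ln H$ and $2^{-\bar m}\ln H$, up to factors polynomial in $n$ and an additive $O(\bar m\ln n)$ (Theorem~\ref{thm:tolerance}). When $\bar m$ is a fixed fraction of $n$, the number of owners needed to make $C$ polylogarithmic in $H$ is thus $\Theta(\ln\ln H)$ (Appendix~\ref{app}).

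\section{Related Literature}

The model and the proportionality requirement are due to \citet{DKM}, who build on the partnership problem of \citet{CGK}. They point out that the incentives of the MBM rely on its randomness, but give no lower bound for other mechanisms. They also suggest studying non-linear utilities. Our first theorem is a negative answer for one version of that question, in which owners apply arbitrary increasing functions to their payoffs.

Without proportionality the difficulty disappears. \citet{McAfee} and \citet{LM} take prices from marginal agents whose trades are sacrificed. \citet{BD} dissolve a partnership almost efficiently, without a prior, when all shares are small. For example, one can let the second-highest bidder keep her stake and sell all lower stakes to the highest bidder at the second-highest bid.

The closest lower bounds concern posted prices. In bilateral trade, dominant strategies, individual rationality and exact budget balance essentially force a posted price \citep{HR,CP}. Allowing a surplus does not help deterministic mechanisms \citep{DK}. \citet{BNS} show that it can help randomized ones by an unbounded factor, although these still cannot guarantee a constant fraction of first-best welfare when values are correlated. All of these results have two traders. For double auctions with many traders, \citet{Yoon} derives a constant price for each set of traders, assuming common prices, zero payoffs for worst types, and non-bossiness. We need none of these assumptions. Proportionality takes their place, and the resulting bound is nearly attained by a mechanism whose prices depend on the bids. \citet{DD} separate truthfulness in expectation from universal truthfulness under computational constraints. Our separation involves no such constraints.

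We borrow several tools. The monotonicity and payment formulas are those of \citet{Myerson}, and averaging over a log-uniform scale is common in prior-free lower bounds. Our construction selects the largest group willing to pay a price that falls with the size of the group, as in cost sharing \citep{MS}. The idea of replacing coins by asymmetry among bidders appears in the derandomization of auctions by \citet{AFGHIS}.

\section{The Model}

The agents are $I=\{1,\dots,n\}$, with $n\ge3$. Agent $i$ holds a publicly known share $s_i>0$, and the shares sum to one. Write $s(A)=\sum_{i\in A}s_i$ and $\kappa=s_{\max}/s_{\min}$. Valuations $v_i$ and bids $b_i$ lie in $[0,H]$, where $H>1$. The case $H=\infty$ stands for the domain $\mathbb R_+$. The $k$'th highest valuation is $v_{(k)}$.

An outcome is a nonempty set $M\subseteq I$ of remaining owners together with payments $t_i\in\mathbb R$ made by the agents. Proportionality determines the final shares, and with them the adjusted utilities:
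\[
q_i=\frac{s_i}{s(M)}\,\mathbf 1_{i\in M},
\qquad
\tilde u_i=v_i(q_i-s_i)-t_i .
\]
Agents outside $M$ are \emph{bought out}. Taking $M=I$ leaves ownership unchanged. A mechanism is a measurable map from bid profiles to distributions over outcomes, with payments of finite mean.

\subsection{Definitions}

We first specify the class to which the lower bounds apply.

\begin{definition}\label{def:robust}
A mechanism is \emph{robust} if the following hold for every agent $i$, valuation $v_i$ and bid profile $b$.
\begin{enumerate}
\item[(a)] Agent $i$'s adjusted utility at $(v_i,b_{-i})$ first-order stochastically dominates her adjusted utility at $b$.
\item[(b)] Her adjusted utility at $(v_i,b_{-i})$ is nonnegative with probability one.
\item[(c)] The expected sum of the payments at $b$ is nonnegative.
\end{enumerate}
A mechanism is \emph{universal} if it is a lottery, independent of the bids, over deterministic robust mechanisms.
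\end{definition}

Condition (a) says that truthful bidding maximizes the expectation of every nondecreasing function of $\tilde u_i$. For a deterministic mechanism, the three conditions are just strategyproofness, individual rationality and the absence of deficits. Universal mechanisms are robust. The MBM satisfies (b) and (c), and the example in the introduction shows that it violates (a).

The next definition measures how closely a mechanism imitates the exits of the MBM. It treats $1$ as the smallest valuation of interest, so that $H$ expresses the designer's uncertainty about the scale of the company's value.

\begin{definition}
Fix a target $\bar m<n$. A mechanism has \emph{tolerance} $C\ge1$ if, whenever $v_{(\bar m)}\ge1$, each agent with $v_i<v_{(\bar m)}/C$ is bought out with probability at least $1/2$.
\end{definition}

We use the following form of the characterization of \citet{Myerson}. Fix the other bids, and let $z(x)$ and $U(x)$ be an agent's expected net purchase $q_i-s_i$ and expected adjusted utility when she truthfully bids $x$. Truthful bidding maximizes her expected utility for all valuations if and only if $z$ is nondecreasing and
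\begin{equation}\label{eq:envelope}
U(x)=U(0)+\int_0^x z(w)\,dw .
\end{equation}
In particular, this holds in every robust mechanism.

\section{Analysis and Results}

\subsection{Robust Mechanisms Rarely Restructure}

We bring the agents into the problem one at a time. For $A\subseteq I$ and a finite $y\in(0,H]$, let $\Pr_{A,y}$ and $\E_{A,y}$ refer to the following experiment. Members of $A$ have independent valuations, uniform on $[0,y]$. All other valuations are zero, and everyone bids truthfully. Define
\[
\eps_{A,i}(y)=\Pr\nolimits_{A,y}[i\notin M],
\qquad
\eps_A(y)=\frac1{|A|}\sum_{i\in A}\eps_{A,i}(y),
\qquad
R_A(y)=\frac1y\,\E_{A,y}\sum_{i\in A}t_i ,
\]
where $\eps_A$ is used only for nonempty $A$.

The argument has two halves. A newcomer can be bought out only if the members of $A$ provide revenue. They can provide revenue at many scales only if they are themselves bought out. The first half is the step that fails for the MBM.

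\begin{lemma}\label{lem:fund}
In a robust mechanism, if $b_j=0$ for all $j\notin A$, then
\begin{equation}\label{eq:fund}
\sum_{j\notin A}s_j\int_0^H\Pr[j\notin M(x,b_{-j})]\,dx\le\E\sum_{i\in A}t_i(b).
\end{equation}
Consequently, $\sum_{j\notin A}s_j\,\eps_{A\cup\{j\},j}(y)\le R_A(y)$.
\end{lemma}

\begin{proof}
Fix $j\notin A$. Her adjusted utility at $b$, with valuation zero, is $-t_j(b)$, which is nonnegative by (b). When she bids $x$ and is bought out, she receives at least $s_jx$, by (b) applied to valuation $x$. Hence (a), applied to valuation zero, gives
\[
\Pr[-t_j(b)\ge s_jx]\ge\Pr[j\notin M(x,b_{-j})].
\]
Integrating over $x$ bounds the $j$'th term of \eqref{eq:fund} by $\E[-t_j(b)]$. Summing over $j$ and using (c) proves \eqref{eq:fund}. For the last claim, restrict the integrals to $[0,y]$, divide by $y$, and average over the bids of $A$.
\end{proof}

For the second half we track how concentrated the ownership is. Set $\theta=1$ when analyzing a deterministic robust mechanism, and $\theta=1/s_{\min}$ when analyzing a general one. Let
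\[
\psi_A=\min\Big\{\theta,\frac{s(A)}{s(M)}\Big\},
\qquad
\Psi_A(y)=\E_{A,y}\,\psi_A\in[0,\theta].
\]
Under proportionality, a remaining owner can gain shares only if $s(M)$ falls, which raises the shares of all remaining owners. The next lemma uses this to charge the revenue to the growth of the single bounded function $\Psi_A$.

\begin{lemma}\label{lem:revenue}
Let $|A|=k\ge1$. In a robust mechanism, $\Psi_A$ is locally absolutely continuous, and for almost every $y$,
\[
D_A(y):=\frac{y\Psi_A'(y)}{k}+\theta\,\eps_A(y)\ge0
\qquad\text{and}\qquad
R_A(y)\le\kappa\big(D_A(y)+\eps_A(y)\big).
\]
\end{lemma}

\begin{proof}
Splitting the cube $[0,y]^A$ according to its largest coordinate gives
\[
y^k\Psi_A(y)=\sum_{i\in A}\int_0^y x^{k-1}\,\E_{A,x}[\psi_A\mid v_i=x]\,dx .
\]
Thus $\Psi_A$ is locally absolutely continuous, and for almost every $y$,
\begin{equation}\label{eq:derivative}
y\Psi_A'(y)=\sum_{i\in A}\big(\E_{A,y}[\psi_A\mid v_i=y]-\Psi_A(y)\big).
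\end{equation}
Fix such a $y$ and write $\E$ for $\E_{A,y}$.

For $i\in A$, let $\mu_i=s_i/s(A)\le\kappa/k$ and
\[
g_i(x)=\E[\psi_A\mathbf 1_{i\in M}\mid v_i=x]=\E[\min\{\theta,q_i/\mu_i\}\mid v_i=x].
\]
This function is nondecreasing. In the deterministic case, $q_i$ itself is nondecreasing in $v_i$. In the general case, $q_i/\mu_i\le1/s_{\min}=\theta$ and the expectation of $q_i$ is nondecreasing. Therefore $\Delta_i:=g_i(y)-\E g_i(v_i)$ satisfies
\[
0\le\Delta_i\le\E[\psi_A\mid v_i=y]-\Psi_A(y)+\theta\,\eps_{A,i}(y).
\]
By \eqref{eq:derivative}, $0\le\sum_{i\in A}\Delta_i\le kD_A(y)$. This proves the first inequality.

By \eqref{eq:envelope} and $U(0)\ge0$, agent $i$'s expected adjusted utility is at least $\E[(y-v_i)(q_i-s_i)]$. Since $\E[2v_i-y]=0$, it follows that
\begin{equation}\label{eq:virtual}
\E t_i\le\E[(2v_i-y)q_i].
\end{equation}
Write $q_i=\mu_i\psi_A\mathbf 1_{i\in M}+w_i$, where $w_i=\max\{q_i-\theta\mu_i,0\}$. For the first part,
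\[
\E[(2v_i-y)g_i(v_i)]=\E\big[(y-2v_i)\big(g_i(y)-g_i(v_i)\big)\big]\le y\Delta_i .
\]
For the second part, all $w_i$ vanish unless $s(A)/s(M)>\theta$. In that case, as $\theta\ge1$,
\[
\sum_{i\in A}w_i=\sum_{i\in A\cap M}(q_i-\theta\mu_i)
\le1-\sum_{i\in A\cap M}\mu_i=\sum_{i\in A\setminus M}\mu_i .
\]
Hence $\E\sum_{i\in A}w_i\le\kappa\,\eps_A(y)$. Summing \eqref{eq:virtual} and using $2v_i-y\le y$, we obtain
\[
R_A(y)\le\sum_{i\in A}\mu_i\Delta_i+\kappa\,\eps_A(y)\le\kappa\big(D_A(y)+\eps_A(y)\big).\qedhere
\]
\end{proof}

The two lemmas give a recursion on the size of $A$.

\begin{lemma}\label{lem:recursion}
In a robust mechanism, let $X_k$ be the average of $\int_0^H\eps_A(y)\,dy/y$ over all sets $A$ of size $k$. Then, for $1\le k\le n$,
\[
X_k+1\le\big(e\kappa^2(1+\theta)\big)^k .
\]
In particular, $X_k+1\le6^k$ for a deterministic robust mechanism with equal shares.
\end{lemma}

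\begin{proof}
By monotone convergence, it suffices to prove the bound with all integrals restricted to a compact interval of positive scales. Lemma~\ref{lem:fund} with $A=\emptyset$ gives $X_1=0$.

For $1\le k<n$, combine Lemmas~\ref{lem:fund} and~\ref{lem:revenue}, integrate against $dy/y$, and average over the sets $A$ of size $k$. Each share is at least $1/(\kappa n)$, and the integral of $\Psi_A'$ is at most $\theta$. Thus
\[
\frac{n-k}{\kappa n}\,X_{k+1}\le\kappa\big((1+\theta)X_k+\theta\big),
\qquad\text{so}\qquad
X_{k+1}+1\le\kappa^2(1+\theta)\frac{n}{n-k}\,(X_k+1).
\]
The claim follows because
$\prod_{j=1}^{k-1}\frac n{n-j}\le\prod_{j=1}^{k-1}\frac k{k-j}=\frac{k^k}{k!}\le e^k$.
\end{proof}

The probability that anyone is bought out is at most $n\eps_I(y)$. Taking $k=n$, and averaging over the lottery when the mechanism is universal, gives our first theorem.\footnote{The theorem does not depend on ties at zero. For a mechanism defined only on distinct bids, give the agents outside $A$ fixed distinct valuations in $(0,\eta)$. For $y>\eta$, the last inequality of Lemma~\ref{lem:fund} then holds with an additive error $2\eta/y$, and Lemma~\ref{lem:revenue} is unchanged. The error vanishes on each compact interval of positive scales as $\eta\to0$.}

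\begin{theorem}\label{thm:impossible}
Let $P(y)$ be the probability that a mechanism buys out at least one agent when all valuations are independent and uniform on $[0,y]$. Every robust mechanism satisfies
\[
\int_0^H P(y)\,\frac{dy}y\le n\big(e\kappa^2(1+1/s_{\min})\big)^n .
\]
For a universal mechanism, the bound improves to $n(2e\kappa^2)^n$. In particular, for no $\delta>0$ does a robust mechanism buy someone out with probability at least $\delta$ at every profile of distinct valuations.
\end{theorem}

\subsection{Anchor Prices}

In this subsection and the next, shares are equal and $H$ is finite. A final share is then zero or the reciprocal of an integer. For deterministic mechanisms, this discreteness turns the bound on averages into a statement about individual profiles. Let $\Lambda=5n^3$.

\begin{lemma}\label{lem:quiet}
Consider a deterministic robust mechanism, a set $B$ of size $k\ge1$, and numbers $0<x\le x'$ with $x'\Lambda^k\le H$. Suppose that for every nonempty $A\subseteq B$, any two values of $\Psi_A$ on $[x\Lambda^{-k},x'\Lambda^k]$ differ by at most $1/(2n^2)$. If the members of $B$ bid in $[x,x']$ and all others bid zero, then no member of $B$ is bought out.
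\end{lemma}

\begin{proof}
Put $l_a=x\Lambda^{a-k}$ and $u_a=x'\Lambda^{k-a}$. We prove the following by induction on $a$: if $A\subseteq B$ has size $a$, its members bid in $[l_a,u_a]$, and all others bid zero, then $A\subseteq M$. The case $a=k$ is the lemma.

By monotonicity, an agent who is bought out at some bid is bought out at every lower bid. Hence \eqref{eq:fund} with $A=\emptyset$ gives the case $a=1$.

Assume the claim for some $a<k$, and fix $A\subseteq B$ of size $a$. On the cube $[l_a,u_a]^A$ we have $\psi_A=a/|M|=aq_i$ for every $i\in A$. So $\psi_A$ is nondecreasing in every coordinate there. Let $f(z)$ be its value when all members of $A$ bid $z$. Put $l=4n^2l_a$ and $u=u_a/(4n^2)$, so that $[l_{a+1},u_{a+1}]\subseteq[l,u]$.

At scale $u_a$, all valuations in $A$ lie in $[u,u_a]$ except with probability at most $a/(4n^2)$. At scale $l$, they all lie in $[l_a,l]$ except with the same bound on the probability. Since $0\le\psi_A\le1$,
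\[
\Psi_A(u_a)\ge f(u)-\frac a{4n^2},
\qquad
\Psi_A(l)\le f(l)+\frac a{4n^2}.
\]
The hypothesis now gives $f(u)-f(l)\le a/n^2$. Distinct values of $a/|M|$ differ by at least $a/(n(n-1))$, so $f(u)=f(l)$. By monotonicity, $|M|$ is constant on $[l,u]^A$.

Take any profile in this smaller cube. Each $i\in A$ would get the same share by bidding $l$, so strategyproofness implies that she would make the same payment. By individual rationality at valuation $l$, this payment is at most $lq_i$. The members of $A$ therefore pay at most $l$ in total. By \eqref{eq:fund}, an outsider who raises her bid from zero can be bought out only at bids up to $nl<l_{a+1}$.

Given $A'\subseteq B$ of size $a+1$, apply this to $A=A'\setminus\{j\}$ for each $j\in A'$. This completes the induction.
\end{proof}

It remains to show that the functions $\Psi_A$ change appreciably in only a few places.

\begin{theorem}\label{thm:anchors}
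Let shares be equal and $H<\infty$, and fix a deterministic robust mechanism. There are finite sets $Z_B\subset(0,H]$, one for each nonempty $B\subseteq I$, with the following properties.
\begin{enumerate}
\item The average of $|Z_B|$ over the sets $B$ of size $k$ is at most $5n^37^k$.
\item Suppose that the members of $B$ bid in $[x,x']$, where $x>0$, and all others bid zero. If a member of $B$ is bought out, then $Z_B$ meets $[x\Lambda^{-|B|},x'\Lambda^{|B|}]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:revenue} gives $\Psi_A'(y)\ge-|A|\eps_A(y)/y$. Since $\Psi_A$ takes values in $[0,1]$,
\[
\int_0^H|\Psi_A'(y)|\,dy\le1+2|A|\int_0^H\eps_A(y)\,\frac{dy}y .
\]
By Lemma~\ref{lem:recursion}, the average of the right side over sets of size $a$ is at most $2n6^a$. Let $W_B=\sum_{\emptyset\ne A\subseteq B}|\Psi_A'|$. The average of $\int_0^HW_B$ over sets of size $k$ is then at most $2n\sum_a\binom ka6^a=2n7^k$.

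Cut $(0,H]$ into at most $1+2n^2\int_0^HW_B$ intervals, on each of which $W_B$ has integral at most $1/(2n^2)$. Let $Z_B$ consist of their right endpoints, which include $H$. This gives the first property. If the interval in the second property misses $Z_B$, it lies within a single piece, and Lemma~\ref{lem:quiet} applies.
\end{proof}

\subsection{The Committee Mechanism}

A posted price needs only one anchor. We now construct a mechanism that serves exponentially many scales. Fix $2\le r\le\bar m<n$, and call every set of $r$ agents a \emph{committee}. Let
\begin{equation}\label{eq:K}
K=\max\left\{1,\left\lfloor\frac{\binom{\bar m}r}{2\bar m\ln n}\right\rfloor\right\},
\qquad
G=\{H^{\ell/K}:\ell=0,\dots,K-1\}.
\end{equation}
A standard union bound spreads the prices in $G$ over the committees.

\begin{lemma}\label{lem:color}
One can assign a price $\pi(S)\in G$ to each committee $S$ so that every set of $\bar m$ agents contains a committee of each price.
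\end{lemma}

\begin{proof}
This is immediate if $K=1$. Otherwise, assign the prices independently and uniformly. The probability of failure is at most
$K\binom n{\bar m}\exp\big(-\binom{\bar m}r/K\big)\le2^{\bar m}n^{\bar m}n^{-2\bar m}<1$.
\end{proof}

Fix one such assignment publicly. Members of the committee that sets the price may have to be charged much less than that price, since they could bring it down by bidding less. We recover the loss from the other buyers, using the decreasing discounts
\[
d_r=1,
\qquad
d_m=\frac1{2(r+1)\binom{m-1}r}\quad(r<m\le n).
\]
They satisfy $d_{r+1}=\frac1{2(r+1)}$, and $d_{m+1}=\frac{m-r}m\,d_m$ for $r<m<n$.

\begin{definition}
The \emph{Committee Mechanism} works as follows. A committee $S$ \emph{accepts} if all its members bid at least $\pi(S)$. If no committee accepts, then $M=I$. Otherwise, the \emph{reference price} $p$ is the highest price of an accepting committee. A set $T$ with $|T|\ge r$ is \emph{supported} if all its members bid at least $pd_{|T|}$, and $M$ is the union of the supported sets. Writing $z_i(x)=q_i(x,b_{-i})-1/n$, agent $i$ pays
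\begin{equation}\label{eq:pay}
t_i=b_iz_i(b_i)-\int_0^{b_i}z_i(x)^+\,dx-\int_{b_i}^Hz_i(x)^-\,dx ,
\end{equation}
where $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.
\end{definition}

The committee that sets $p$ is supported, and so is any union of supported sets. Hence $M$ is the largest supported set. Its members bid at least $pd_{|M|}$, and all other agents bid less than $pd_{|M|+1}$. In particular, $M$ consists of highest bidders and contains everyone who bids at least $p$. We also use the following fact.
\begin{itemize}
\item[$(*)$] If an agent creates or increases the reference price by raising her bid, then she remains an owner.
\end{itemize}
Indeed, she belongs to the newly accepting committee, so she bids at least the new price.

\begin{lemma}\label{lem:sp}
The Committee Mechanism is strategyproof and individually rational.
\end{lemma}

\begin{proof}
Let agent $i$ raise her bid, changing the set of owners from $M$ to $M'$. We show that her share does not fall. We may assume $i\in M$. If no committee accepted before, her share was $1/n$, and she remains an owner by $(*)$ or because there is still no price.

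Otherwise, the price moves from $p$ to some $p'\ge p$. She belongs to $M'$: by $(*)$ if $p'>p$, and because $M$ is still supported if $p'=p$. The members of $M'\setminus M$ have not changed their bids, which are at least $p'd_{|M'|}$. Therefore $M\cup M'$ was supported before the change. So $M'\subseteq M$, and her share is at least $1/|M|$.

Thus $z_i$ is nondecreasing. By \eqref{eq:pay}, her truthful utility is $U(x)=\int_0^xz_i^++\int_x^Hz_i^-$. This is nonnegative and satisfies \eqref{eq:envelope}.
\end{proof}

\begin{lemma}\label{lem:budget}
The Committee Mechanism never runs a deficit.
\end{lemma}

\begin{proof}
By monotonicity and \eqref{eq:pay}, a remaining owner pays
\begin{equation}\label{eq:owner}
t_i=\int_0^{b_i}\big(z_i(b_i)-z_i(x)^+\big)\,dx ,
\end{equation}
where the integrand is nonnegative. An agent who is bought out receives $1/n$ times the supremum of the bids at which she would be bought out. If $M=I$, all payments are zero. So let $m=|M|<n$, and let $S$ be an accepting committee with $\pi(S)=p$.

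Suppose that an agent $j\notin M$ raises her bid to $pd_{m+1}$ or more. Either the price rises and $(*)$ applies, or $M\cup\{j\}$ becomes supported. She remains an owner in both cases. The sellers therefore receive at most
\begin{equation}\label{eq:sellers}
\frac{n-m}n\,pd_{m+1}
\end{equation}
in total.

Suppose first that $m>r$, and let $i\in M\setminus S$ lower her bid to $x<pd_m$. The price is unchanged, so the new set of owners $M'$ is contained in $M$. Its members bid at least $pd_{|M'|}\ge pd_m$, so $i\notin M'$. By \eqref{eq:owner}, $t_i\ge pd_m(\frac1m-\frac1n)$. These $m-r$ agents together pay at least $\frac{m-r}m\,pd_m\,\frac{n-m}n$, which equals \eqref{eq:sellers}.

Now suppose that $m=r$, so that $M=S$. Let $i\in S$ lower her bid to $x<p$. We claim that her share becomes at most $1/(r+1)$. This is clear if she is bought out or no committee accepts. Otherwise, some committee $S'\ne S$ sets a price $p'\le p$. The new owners include $i$, all of $S'$, and the other members of $S$, who bid at least $p'$. There are thus at least $r+1$ of them, as claimed. By \eqref{eq:owner}, $t_i\ge p/(r(r+1))$. Since $r\ge2$, any $r-1$ members of $S$ already pay at least $p/(2(r+1))=pd_{r+1}$, which covers \eqref{eq:sellers}.
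\end{proof}

If $v_{(\bar m)}\ge1$, then by Lemma~\ref{lem:color} the $\bar m$ highest bidders contain a committee whose price is the largest point of $G$ not exceeding $v_{(\bar m)}$. This committee accepts, so $p\ge v_{(\bar m)}H^{-1/K}$. Every remaining owner bids at least $pd_n$. Together with Lemmas~\ref{lem:sp} and~\ref{lem:budget}, this proves the following theorem.

\begin{theorem}\label{thm:committee}
For equal shares, $H<\infty$ and $2\le r\le\bar m<n$, the Committee Mechanism is deterministic and robust. It never buys out an agent while retaining one with a lower valuation, and it has tolerance
\[
2(r+1)\binom{n-1}rH^{1/K}\le3n^rH^{1/K}.
\]
\end{theorem}

We now compare the construction with the lower bound.

\begin{theorem}\label{thm:tolerance}
Let shares be equal, $H<\infty$ and $3\le\bar m<n$. The infimum $C^*$ of the tolerances of universal mechanisms satisfies
\[
\frac{\ln H}{70n^3\,7^{\bar m}}-12\bar m\ln n
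\ \le\ \ln C^*\ \le\
\frac{4n^3\ln H}{2^{\bar m}}+\bar m\ln n .
\]
The upper bound is achieved by a deterministic mechanism.
\end{theorem}

\begin{proof}
For the upper bound, take $r=\lceil\bar m/2\rceil$ in Theorem~\ref{thm:committee}. Then $3n^r\le n^{\bar m}$, and
\[
K\ge\frac{\binom{\bar m}r}{4\bar m\ln n}\ge\frac{2^{\bar m}}{4\bar m(\bar m+1)\ln n}\ge\frac{2^{\bar m}}{4n^3}.
\]

For the lower bound, let a universal mechanism have tolerance $C$, and put $k=\bar m+1$. Draw a set $B$ of size $k$ uniformly, and independently draw $\ln y$ uniformly from $[0,\ln H]$. Give one member $j$ of $B$ the valuation $y/(2C)$, the other members $y$, and everyone else zero. Agent $j$ must be bought out with probability at least $1/2$.

By Theorem~\ref{thm:anchors}, a deterministic robust mechanism buys her out only if $Z_B$ meets the interval $[y/(2C\Lambda^k),y\Lambda^k]$. A given point lies in this interval with probability at most $\ln(2C\Lambda^{2k})/\ln H$. Averaging over $B$ and over the lottery gives
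\[
\frac12\le5n^37^k\,\frac{\ln(2C\Lambda^{2k})}{\ln H}.
\]
The claim follows, since $\ln(2\Lambda^{2k})\le12\bar m\ln n$ for $\bar m\ge3$ and $n\ge4$.
\end{proof}

Requiring exact budget balance changes little for universal mechanisms. Choose one \emph{passive} agent uniformly at random. Replace her bid by $H$, allow only committees that contain her, waive her payment, and give her the surplus. Her report has no effect, and Lemma~\ref{lem:sp} still holds for the others. The proof of Lemma~\ref{lem:budget} does not need her payment, so the surplus and her adjusted utility are nonnegative. Lemma~\ref{lem:color} carries over to sets of $\bar m-1$ other agents, with $\binom{\bar m-1}{r-1}$ replacing $\binom{\bar m}r$ in \eqref{eq:K}. For $r=\lceil\bar m/2\rceil$ this loses at most a factor of two. Each agent is passive with probability $1/n<1/2$, so the upper bound of Theorem~\ref{thm:tolerance} holds with $8n^3$ in place of $4n^3$. The cost is that the passive agent stays regardless of her valuation.

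\subsection{Welfare Considerations}

Following \citet{DKM}, we compare the expected welfare $\E\sum_iq_iv_i$ with the first best, $v_{(1)}$. Doing nothing guarantees the ratio $s_{\min}$. The MBM with $\bar m=2$ guarantees $1-s_{\max}$, because in expectation the price setter keeps her stake and the highest bidder holds the rest.

\begin{corollary}\label{cor:welfare}
For $H=\infty$ and any positive initial shares, the best worst-case welfare ratio of a robust mechanism is exactly $s_{\min}$.
\end{corollary}

\begin{proof}
Doing nothing is robust. For the converse, fix $\delta\in(0,1)$ and an agent $i$ with the smallest share. Under $\Pr_{I,y}$, the event that $v_j\le\delta v_i$ for all $j\ne i$ has a probability $c>0$ that does not depend on $y$. By Theorem~\ref{thm:impossible}, some $y$ has $P(y)<c\delta$. So at some profile in this event, with $v_i>0$, ownership changes with probability at most $\delta$. The welfare there is at most $(s_{\min}+2\delta)v_i$.
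\end{proof}

For universal mechanisms, a wide but bounded range already causes a loss that no number of owners can repair.

\begin{corollary}\label{cor:bounded}
Let shares be equal, $2<H<\infty$ and $2\le k\le n$. Every universal mechanism has a profile with $v_{(1)}\ge1$ at which its welfare ratio is at most
\[
\frac2k+\frac{2(6k)^k}{\ln(H/2)} .
\]
Hence, as $H\to\infty$, its worst-case ratio on such profiles is $O\big(\frac1n+\frac{\ln\ln\ln H}{\ln\ln H}\big)$, uniformly in $n$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:recursion}, averaged over the lottery, there are a set $A$ of size $k$ and a scale $y\in[2,H]$ with $\eps_A(y)\le6^k/\ln(H/2)$. Under $\Pr_{A,y}$, the event that $v_{(1)}\ge1$ and $v_{(2)}\le v_{(1)}/k$ has probability at least $k^{1-k}/2$. Conditional on it, some member of $A$ is bought out with probability at most $2(6k)^k/\ln(H/2)$. If none is, the highest bidder holds at most $1/k$ of the company, and the welfare is at most $2v_{(1)}/k$. For the last claim, take the largest $k\le n$ with $(6k)^k\le\sqrt{\ln H}$.
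\end{proof}

\section{Discussion}

The MBM combines proportionality with a guaranteed reduction in the number of owners. With ex-post participation and no subsidy, each of these is compatible with deterministic strategyproofness, but the two together are not. They are not even compatible with truthfulness for all risk attitudes. The lottery supplies an agent who trades in every outcome and yet does not trade on average, and this is what lets the MBM find a price at every scale.

This also qualifies the remark of \citet{DKM} that the MBM has an obviously strategyproof implementation. When the best and worst cases in the definition of \citet{Li} range over chance moves as well, truthful play is optimal for every realization of chance, which implies condition (a). By Theorem~\ref{thm:impossible}, no proportionality-preserving mechanism that satisfies (b) and (c) and always removes an owner is obviously strategyproof in this sense.

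The Committee Mechanism shows that the exponential dependence in Theorem~\ref{thm:tolerance} is real. We do not offer it as a practical substitute for the MBM. Its discounts are steep, its price list is obtained by an existence argument, and we claim no resistance to collusion.

Three questions remain open. The first is the correct base, between $2$ and $7$, in Theorem~\ref{thm:tolerance}. The second is whether a number of owners polynomial in $\ln\ln H$ suffices for constant tolerance. The third is whether Corollary~\ref{cor:bounded} is tight. Our construction controls who leaves, and gives no matching welfare guarantee.

\appendix
\section{The Threshold: Equal Shares and a Proportional Target}\label{app}

We specialize the bounds to a target that is a fixed fraction of the owners. The median corresponds to $\alpha=1/2$.

\begin{corollary}
Fix $\alpha\in(0,1)$. There are constants $c_1,c_2,c_3>0$ such that the following holds for all sufficiently large finite $H$, equal shares, and $\bar m=\lceil\alpha n\rceil$ with $3\le\bar m<n$.
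\begin{enumerate}
\item If $n\le c_1\ln\ln H$, no universal mechanism has tolerance below $\exp(\sqrt{\ln H})$.
\item If $n\ge c_2\ln\ln H$, some deterministic robust mechanism has tolerance $(n\ln H)^{c_3}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, take $c_1=1/(4\ln7)$. Then $7^{\bar m}\le(\ln H)^{1/4}$, and the lower bound in Theorem~\ref{thm:tolerance} exceeds $\sqrt{\ln H}$ for large $H$.

For the second, take $c_2=2/\alpha$ and let $N=2\bar m\lceil\ln H\rceil\ln n$. Since $\ln H\le e^{\bar m/2}$ and $e^{1/2}<2$, for large $H$ we have
\[
\binom{\bar m}{\lfloor\bar m/2\rfloor}\ge\frac{2^{\bar m}}{\bar m+1}\ge N .
\]
Let $r\ge2$ be the least integer with $\binom{\bar m}r\ge N$. Then $r\le\bar m/2$, and minimality gives $\binom{\bar m}r\le n^2N$. By \eqref{eq:K}, $K\ge\ln H$, so $H^{1/K}\le e$. Moreover, $\binom{\bar m}r\ge(\bar m/r)^r\ge2^r$, and hence
\[
\binom{n-1}r\le\Big(\frac{en}r\Big)^r\le\Big(\frac e\alpha\Big)^r\binom{\bar m}r\le(n^2N)^{1+\log_2(e/\alpha)} .
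\]
The tolerance in Theorem~\ref{thm:committee} is therefore polynomial in $n$ and $\ln H$.
\end{proof}

\end{document}
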